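\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\calw}{\mathcal{W}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Almost-Linear Hardness of Approximation\\ for the Data Validation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Data Validation Problem (DVP), a budget $T$ is spent on probing the edges of a transitive directed acyclic graph with $n$ vertices and $m$ edges. A successful probe deletes an edge of the current transitive reduction and earns its weight. For unit costs, $0/1$ weights and probes that always succeed, Tinguely and van der Heijden excluded the ratio $2^{(\log n)^{1-\delta}}$ in polynomial time under the Almost-Exponential Time Hypothesis, and the ratio $o(\sqrt T)$ in FPT time under the Strongish Planted Clique Hypothesis (SPCH).

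We obtain the optimal exponents for the same instances. Under the weaker assumption that NP has no subexponential-time algorithms, no polynomial-time algorithm has ratio $n^{1-\eps}$, $m^{1/2-\eps}$ or $T^{1-\eps}$. Under the SPCH, no FPT algorithm has ratio $T^{1-\eps}$. A greedy algorithm achieves $O(\min\{\sqrt m,T\})$, which matches all these exponents.

If instead all probes succeed with the same fixed rational probability $p\in(0,1)$, we exclude the ratio $m^{1-\eps}$ and every ratio polynomial in $T$, unless NP has randomized subexponential-time algorithms. The proof constructs a quasi-random PCP with arbitrarily small amortized free bit complexity. Finally, with unit costs and success probabilities in $\{0,1\}$, the ratio $n^{1-\eps}$ is NP-hard to achieve.
\end{abstract}

\section{Introduction}

The precedence constraints recorded for a scheduling instance are often more restrictive than necessary, and asking an expert whether one of them can be dropped takes time. Finnah, G\"onsch and Otto~\cite{FGO} modeled the choice of these questions as the \emph{Data Validation Problem} (DVP). Tinguely and van der Heijden~\cite{TH} gave the first approximation guarantees and inapproximability results for it. Their bounds are far apart even for the simplest instances: subpolynomial against $m$ in terms of the graph, and $\sqrt T$ against $2T$ in terms of the budget. We close both gaps up to an arbitrarily small loss in the exponent, under complexity assumptions no stronger than theirs.

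An instance consists of a budget $T$ and a transitive directed acyclic graph (DAG) $G=(V,E)$ with $n$ vertices and $m$ edges. Every edge $e$ has a weight $w_e\ge0$, a cost $\tau_e$ and a hidden bit $\Omega_e$. The bits are independent, and $\pr(\Omega_e=1)=p_e$. A \emph{policy} may probe a previously unprobed edge $e=(u,v)$, at cost $\tau_e$, if $e$ is the only $u$-$v$-path in the current graph. If $\Omega_e=1$, the edge is deleted and the policy earns $w_e$. Otherwise the edge remains for good. Probes are chosen adaptively and may cost at most $T$ in total. We write $\opt$ for the largest expected reward of a policy. An $\alpha$-approximation algorithm executes a policy with expected reward at least $\opt/\alpha$.

We call an instance \emph{plain} if $\tau_e=p_e=1$ and $w_e\in\{0,1\}$ for all $e$. Logarithms are binary, and $[k]=\{1,\dots,k\}$. We put $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{\ell^\delta})$, where $\ell$ is the input length, and write $\mathrm{BPSUBEXP}$ for its bounded-error analogue. Algorithms are deterministic unless stated otherwise.

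\subsection{Our results}

By \cite[Theorem~2]{TH}, plain instances have no polynomial-time $2^{(\log n)^{1-\delta}}$-approximation under the Almost-Exponential Time Hypothesis (Almost-ETH), and no FPT $o(\sqrt T)$-approximation under the Strongish Planted Clique Hypothesis (SPCH). Our main theorem improves both ratios.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2)$, the following hold for DVP on plain instances.
\begin{enumerate}[label=(\arabic*),nosep]
\item Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no polynomial-time algorithm has ratio $\max\{n,T\}^{1-\eps}$. In particular, none has ratio $m^{1/2-\eps}$.
\item Under the SPCH, no algorithm with running time $\psi(T)\cdot n^{O(1)}$, where $\psi$ is computable, has ratio $T/2^{(\log T)^{1/2+\eps}}$. In particular, none has ratio $T^{1-\eps}$.
\end{enumerate}
\end{theorem}

The Almost-ETH says that 3SAT on $N$ variables has no $2^{O(N^{1-\delta})}$-time algorithm for any $\delta>0$. It implies $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, so part~(1) also weakens the assumption. Since $\sqrt{2m}\le n$, the next theorem shows that the exponents of $n$, $m$ and $T$ are all optimal.

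\begin{theorem}\label{thm:algo}
If $\tau_e=p_e=1$ for all $e$, then DVP with arbitrary weights has a polynomial-time $\min\{T,\,2+2\sqrt{2m}\}$-approximation algorithm.
\end{theorem}

The ratio $O(\sqrt m)$ is out of reach as soon as probes fail with any fixed positive probability.

\begin{theorem}\label{thm:stoch}
Fix $\eps\in(0,1)$ and a rational $p\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPSUBEXP}$, no randomized polynomial-time algorithm has ratio $\max\{m^{1-\eps},T^{1/\eps}\}$ on instances with $\tau_e=1$, $p_e=p$ and $w_e\in\{0,1\}$ for all $e$.
\end{theorem}

Under this assumption, the ratio $m$ given for such instances in \cite[Theorem~3]{TH} cannot be lowered to $m^{1-\eps}$, and the ratio $2T/p^T$ of \cite[Theorem~4]{TH} cannot be made polynomial in $T$.

We do not derive Theorem~\ref{thm:main}(1) from $\mathrm P\ne\mathrm{NP}$ alone. That assumption does suffice if some probes are known to fail, or if costs may vary.

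\begin{theorem}\label{thm:np}
For every $\eps\in(0,1)$, it is NP-hard to approximate DVP with weights in $\{0,1\}$
\begin{enumerate}[label=(\arabic*),nosep]
\item within $n^{1-\eps}$, if $\tau_e=1$ and $p_e\in\{0,1\}$ for all $e$;
\item within $\max\{n,T\}^{1-\eps}$, if $p_e=1$ for all $e$ and the costs are polynomially bounded positive integers.
\end{enumerate}
\end{theorem}

\subsection{Related work}

The lower bounds in \cite{TH} come from Densest $k$-Subgraph, with $T=\Theta(k^2)$. That problem has a trivial $O(k)$-approximation, so this route cannot pass $\sqrt T$. Recent work towards its NP-hardness of approximation, such as~\cite{Ras}, concerns a small constant factor. For Theorem~\ref{thm:main} we keep the gadget of \cite{TH} and apply it to hypergraphs. Part~(2) uses the graph product of Manurangsi, Rubinstein and Schramm~\cite{MRS} with cliques as hyperedges; related hypergraph constructions appear in \cite{MRS,LMT}. Theorem~\ref{thm:algo} is a new analysis of the knapsack algorithm behind \cite[Theorem~4]{TH}.

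Quasi-random PCPs were introduced by Khot~\cite{Kho} and developed by Khot and Saket~\cite{KS16} and by Hair and Sahai~\cite{HS}. In these constructions a set of density $1/r$ contains about an $r^{-(D-1)}$ fraction of the $D$-tuples of queries in the satisfiable case, against about $r^{-D}$ otherwise. The gap in \cite{KS16} would be a natural alternative starting point for Theorem~\ref{thm:main}(1). For Theorem~\ref{thm:stoch}, however, we must also control tuples that meet a set in a small fraction of their entries, because an adaptive policy can exploit them. Lemma~\ref{lem:pcp} achieves this by raising the completeness to $2^{-D/C}$ for any constant $C$.

That lemma builds on several known ideas: sum-check~\cite{LFKN}, the reuse of free bits in many tests~\cite{Has,ST}, low-rank noise~\cite{KS14}, and a covering argument from private information retrieval~\cite{BIK}. Its agreement step follows the approach of \cite{IKW,BDN}. It starts from the rank gap of Guruswami, Ren and Tang~\cite{GRT}. Our deterministic gap amplification is the one Zuckerman~\cite{Zuc} used for Max Clique.

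\section{Hardness results}

A set $R\subseteq E$ is \emph{obtainable} if its edges can be deleted by legal probes in some order. By \cite[Lemma~9]{TH},
\begin{equation}\label{eq:obt}
R\text{ is obtainable}\iff E\setminus R\text{ contains no $u$-$v$-path for any }(u,v)\in R.
\end{equation}
In particular, unions of obtainable sets are obtainable.

Hypergraphs $(U,F)$ may have repeated hyperedges. Let $F[S]$ consist of the hyperedges contained in $S$, and let $\val_k=\max_{|S|\le k}|F[S]|$.

\begin{lemma}\label{lem:gadget}
Given a hypergraph $(U,F)$ and integers $K\ge1$ and $0\le k\le|U|$, one can construct, in time polynomial in its size, a plain instance with $n=|F|+K|U|+1$, $T=K(k+1)$ and $\min\{K,\val_k\}\le\opt\le\val_k$.
\end{lemma}

\begin{proof}
Take sources $s_e$ for $e\in F$, middle vertices $t_u^i$ for $u\in U$ and $i\in[K]$, and a sink $z$. The edges $(s_e,t_u^i)$ with $u\in e$ and all edges $(t_u^i,z)$ have weight $0$. The edges $(s_e,z)$ have weight $1$. This graph is a transitive DAG.

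For a set $S$ with $|S|\le k$, delete all edges $(t_u^i,z)$ with $u\in S$. At least $K$ probes remain, and they can be spent on edges $(s_e,z)$ with $e\in F[S]$. This proves the lower bound.

Conversely, suppose a policy deletes $(s_e,z)$ for all $e$ in a nonempty family with union $S$. By \eqref{eq:obt}, each $t_u^i$ with $u\in S$ is incident to a deleted edge. No edge joins two middle vertices, so $K|S|+1\le T$. Hence $|S|\le k$.
\end{proof}

Our hypergraphs come from the following lemma, which is proved in Section~\ref{sec:pcp}.

\begin{lemma}\label{lem:pcp}
For every integer $C\ge1$ and every $\delta>0$ there are integers $D$ and $g$ with $2\le g\le2^{D/C}$ and an algorithm with the following properties. Given a 3CNF formula $\varphi$ of length $\ell$, it runs in time $2^{O(\ell^\delta)}$ and outputs a set $U$ and a list of \emph{bundles}, each a list of $g$ tuples in $U^D$.
\begin{enumerate}[label=\roman*),nosep]
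\item If $\varphi$ is satisfiable, there is $S\subseteq U$ with $|S|\le\frac23|U|$ such that every bundle has a tuple in $S^D$.
\item Otherwise, a uniform tuple $(u_1,\dots,u_D)$ of a uniform bundle satisfies, for all $f_1,\dots,f_D\colon U\to[0,1]$,
\[
\Big|\EE\prod_i f_i(u_i)-\prod_i\EE_{u\in U}f_i(u)\Big|\le2^{-CD}.
\]
\end{enumerate}
\end{lemma}

We also use three known results.

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item \cite{Zuc}: For every $\eta\in(0,1)$ there is $c_0$ such that the following holds for every fixed $\sigma\in(0,1)$ and all large powers of two $K$. In time $K^{O(1)}$ one can construct a bipartite graph with $K$ left vertices, $K'\ge K^{1/c_0}$ right vertices and left degree at most $c_0\log K/\log(1/\sigma)$, in which every set of at least $K^\eta$ left vertices has at least $\sigma K'$ neighbors.
\item \cite{Has,HK}: For every $\kappa$ there is $g\ge2$ such that 3SAT has a PCP verifier with a binary proof, logarithmic randomness, perfect completeness, soundness at most $g^{-\kappa}$, and at most $g$ accepting views per random string.
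\item \cite[Lemmas~4 and~5]{MRS}: Fix $\beta\in(0,1)$, and let $20\le k\le j$ and $kj\le N^{0.99\beta}$. A randomized $N^{O(j)}$-time algorithm maps an $N$-vertex graph $G_0$ to a graph $G_1$ with the following properties. If $G_0$ has a clique of size $\lceil N^\beta\rceil$, then $G_1$ has a $k$-clique with probability at least $0.9$. If $G_0\sim\mathcal G(N,\frac12)$, then with probability at least $0.9$ every set $S$ of at most $k$ vertices of $G_1$ spans at most $10^7|S|\log N/(j\beta^2)$ edges.
\end{enumerate}
\end{proposition}

In the next lemma a bundle is any list of subsets of $U$; a tuple is identified with its set of entries. A set $S$ \emph{covers} a bundle if it contains one of its members.

\begin{lemma}\label{lem:amp}
For every $\eta\in(0,1)$ there is an integer $\kappa$ such that the following holds for every fixed $g\ge2$. Given $U$ and a list $\Gamma$ of bundles of size at most $g$, one can compute in polynomial time an integer $K$, exceeding any prescribed constant, and a hypergraph $(U,F)$ with $|U|\le K^\eta$ and $|F|\le K^{1+\eta}$. Every $S$ that covers all bundles has $|F[S]|\ge K$. Every $S$ that covers at most a $g^{-\kappa}$ fraction of them has $|F[S]|\le K^{2\eta}$. Moreover, $K$ is polynomial in $|U|+|\Gamma|$.
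\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:known}\,i) with $\sigma=g^{2-\kappa}$, where $\kappa=2+\lceil c_0/\eta\rceil$. Choose $K$ polynomially large with $K^\eta\ge|U|$ and $K'\ge|\Gamma|$. Assign bundles to the right vertices cyclically, so that each is used at most $2K'/|\Gamma|$ times. For every left vertex and every choice of one member from each neighboring bundle, add the union of the chosen members to $F$. A left vertex contributes at most $K^{c_0/(\kappa-2)}\le K^\eta$ hyperedges.

A left vertex contributes to $F[S]$ exactly if all its neighbors are covered by $S$. This proves the first claim. In the second case, at most $2g^{-\kappa}K'<\sigma K'$ right vertices are covered, so fewer than $K^\eta$ left vertices contribute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both parts use Lemma~\ref{lem:gadget}.

\paragraph{Proof of (1).}
Let $\eta=\eps/4$ and take $\kappa$ from Lemma~\ref{lem:amp}. Apply Lemma~\ref{lem:pcp} with $C=2\kappa+4$ and an arbitrary $\delta>0$, and put $k=\lfloor2|U|/3\rfloor$. If $\varphi$ is unsatisfiable, the fraction of bundles covered by a set of size at most $k$ is at most
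\[
g\big((2/3)^D+2^{-CD}\big)\le2g\cdot2^{-D/2}\le g^{2-C/2}=g^{-\kappa}.
\]
Lemmas~\ref{lem:amp} and~\ref{lem:gadget} thus give a plain instance with $\opt\ge K$ if $\varphi$ is satisfiable and $\opt\le K^{2\eta}$ otherwise. It has $n,T\le3K^{1+\eta}$, so $\max\{n,T\}^{1-\eps}<K^{1-2\eta}$ for large $K$. An algorithm with this ratio would decide 3SAT in time $2^{O(\ell^\delta)}$ for every $\delta>0$. The claim for $m$ follows from $m\le n^2$.

\paragraph{Proof of (2).}
The SPCH~\cite{MRS} asserts that, for some $\beta\in(0,\frac12)$, no $N^{o(\log N)}$-time algorithm distinguishes $\mathcal G(N,\frac12)$ from the same graph with a planted $\lceil N^\beta\rceil$-clique, with success probability $2/3$ in both cases.

Let $r=r(N)$ tend to infinity, and put $k=2^r$, $K=\binom kr$, $T=K(k+1)$ and $j=\lceil\log N/r^2\rceil$. Since $\psi$ is computable, we can choose an efficiently computable $r$ growing so slowly that $k\le j$ and $T,\psi(T)\le N$. Construct $G_1$ by Proposition~\ref{prop:known}\,iii), and apply Lemma~\ref{lem:gadget} to the hypergraph of its $r$-cliques. Building this instance and running the assumed algorithm takes time $N^{O(jr)}=N^{o(\log N)}$.

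Without a planted clique, with probability at least $0.9$ every $k$-vertex subgraph of $G_1$ is $O(r^2)$-degenerate. Counting cliques by their first vertex in a degeneracy order gives $\opt\le k\cdot O(r^2)^r=2^{O(r\log r)}$.

With a planted clique, $\opt\ge K$ with probability at least $0.9$. As $\log T\ge r^2-r\log r$, the algorithm then earns at least
\[
2^{(\log T)^{1/2+\eps}}/(k+1)=2^{\Omega(r^{1+2\eps})}.
\]
So its reward distinguishes the two cases for large $N$. On these instances $T^{1-\eps}$ is a smaller ratio, so it is excluded too.
\end{proof}

\paragraph{Uniform success probabilities.}
When probes can fail, a policy may test a few vertices of many hyperedges and pursue those that look promising. The next lemma limits this strategy.

\begin{lemma}\label{lem:robust}
Fix rationals $\theta,\eta\in(0,1)$, an integer $\Delta\ge1$ and $\delta>0$. A randomized $2^{O(\ell^\delta)}$-time algorithm maps $\varphi$ to an integer $k$ and an $r$-uniform hypergraph $(U',F)$ such that $L\coloneqq\theta^{-r}$ satisfies $\ell\le L\le2^{O(\ell^\delta)}$, $|F|\le2L$ and $k\le|U'|\le L^\eta$. With probability tending to $1$ as $\ell\to\infty$, the following hold.
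\begin{enumerate}[label=\roman*),nosep]
\item If $\varphi$ is satisfiable, some set of at most $k$ vertices contains $\lfloor L^{1-\eta}/2\rfloor$ hyperedges, any two of which share at most $\eta r$ vertices.
\item Otherwise, every set of at most $2\Delta k$ vertices meets at most $L^\eta$ hyperedges in $\eta r$ or more vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $j$ so that $\mu\coloneqq2\Delta(2/3)^j$ satisfies $6\mu^\eta\le\theta$. Then choose integers $C$ and $J$ with
\[
2^{-j/C}\ge\theta^\eta,\qquad 2^C\ge j/\mu,\qquad 2J^{-\eta}\le\theta^3,
\]
and apply Lemma~\ref{lem:pcp}. Let $U'=[r]\times U^j\times[J]$, where $r$ is the least positive multiple of $D$ with $L^\eta\ge\ell|U'|$. Then $L=2^{O(\ell^\delta)}$. Put $k=\lfloor(2/3)^j|U'|\rfloor$.

We sample $\lceil L\rceil$ independent hyperedges, each with one vertex in every part $\{i\}\times U^j\times[J]$. Split $[r]$ into blocks of size $D$. For each block, draw $j$ independent tuples as in Lemma~\ref{lem:pcp}\,ii) and read them as $D$ elements of $U^j$. Give each element an independent uniform tag from $[J]$.

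For i), take $S$ from Lemma~\ref{lem:pcp}\,i). The set $[r]\times S^j\times[J]$ has at most $k$ vertices. It contains each hyperedge with probability at least $g^{-jr/D}\ge2^{-jr/C}\ge L^{-\eta}$, so the Chernoff bound gives the required number of hyperedges. Two hyperedges agree in $\eta r$ or more tags with probability at most $2^rJ^{-\eta r}\le L^{-3}$. A union bound over pairs proves i).

For ii), fix a set $S'$ of at most $2\Delta k$ vertices. Its densities $\mu_i$ in the parts satisfy $\sum_i\mu_i\le\mu r$. Replacing the $j$ tuples of a block one at a time by uniform ones shows that Lemma~\ref{lem:pcp}\,ii) holds for functions on $U^j$ with error $j2^{-CD}$. Apply this to the functions $\mu+(1-\mu)\mathbf 1_{S'}$, averaged over the tags. For a random hyperedge $e$ we get
\[
\EE\,\mu^{-|e\cap S'|}\le\prod_{\text{blocks }B}\Big(\prod_{i\in B}(1+\mu_i/\mu)+j2^{-CD}\mu^{-D}\Big)\le2^r\prod_{i\in[r]}(1+\mu_i/\mu)\le6^r,
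\]
where we used $j2^{-CD}\mu^{-D}\le1$. By Markov's inequality, $\pr(|e\cap S'|\ge\eta r)\le(6\mu^\eta)^r\le1/L$. With $h=\lfloor L^\eta\rfloor$, the probability that this happens for $h$ or more hyperedges is at most $2^h/h!$. There are at most $2^h$ sets $S'$, and $4^h/h!\to0$.
\end{proof}

In the gadget of Lemma~\ref{lem:gadget}, a path through a middle vertex can be cut at either of its two edges. This second chance would cost a constant in the exponent of the gap. We make it negligible by replacing middle vertices with long chains.

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
We may assume that $\eps$ is rational. Put $\eta=\eps/10$.

\paragraph{The reduction.}
Consider the total order $s<t^1<\dots<t^\Delta<z$ with all its edges except $(s,z)$. Let $q$ be the probability that the edges with $\Omega=0$ contain no $s$-$z$-path. In this event, let $I$ be the set of indices $i$ for which $t^i$ is reachable from $s$ along such edges. All edges leaving $\{s\}\cup\{t^i:i\in I\}$ have $\Omega=1$. There are $\Delta+v(I)$ of them, where $v(I)$ counts the pairs $i<i'$ with $i\in I$ and $i'\notin I$.

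A set $I$ of given size is determined by the multiset of numbers $|\{i'\notin I:i'>i\}|$, $i\in I$, which form an integer partition of $v(I)$. The generating function of partitions therefore gives
\[
q\le\sum_{I\subseteq[\Delta]}p^{\Delta+v(I)}\le(\Delta+1)\,p^\Delta\prod_{v\ge1}(1-p^v)^{-1}.
\]
The product converges. So we can fix $\Delta$ such that $q\le\theta^{1-\eta}$, where $\theta\coloneqq p^\Delta$.

Apply Lemma~\ref{lem:robust} with an arbitrary $\delta>0$, and suppose that its conclusions hold. Take a sink $z$ and, for every $u\in U'$, a chain $t_u^1<\dots<t_u^\Delta<z$ with all its edges. For every $e\in F$, add a source $s_e$ with edges to $z$ and to all $t_u^i$ with $u\in e$. This is a transitive DAG. The edges $(s_e,z)$ have weight $1$, and all others have weight $0$. Set $T=2\Delta k$. For large $\ell$ we have $m\le L^{1+\eta}$ and $T\le L^{2\eta}$.

\paragraph{The satisfiable case.}
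For every $u$ in the set of Lemma~\ref{lem:robust}\,i), probe $(t_u^\Delta,z),\dots,(t_u^1,z)$ in this order, stopping at the first failure. Each chain is separated from $z$ independently with probability $\theta$. If this happens for all vertices of some hyperedge $e$, spend one further probe on $(s_e,z)$. With $K=\lfloor L^{1-\eta}/2\rfloor$, the Bonferroni inequality yields, for large $\ell$,
\[
\opt\ge p\Big(K\theta^r-\binom K2\theta^{(2-\eta)r}\Big)\ge\frac{pK}{2L}\ge L^{-2\eta}.
\]

\paragraph{The unsatisfiable case.}
Fix any policy. Call $u\in U'$ \emph{touched} once an edge incident to some $t_u^i$ has been probed. A probe touches at most one element of $U'$. Call a hyperedge \emph{active} once $\lceil\eta r\rceil$ of its vertices are touched. At most $T$ vertices are ever touched, so in every run at most $L^\eta$ hyperedges become active. The edge $(s_e,z)$ cannot be probed before $e$ is active.

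Condition on the history at the moment when $e$ becomes active. Then $r-\lceil\eta r\rceil$ of its vertices are untouched. The bits on the edges incident to their chains are still independent and have their original distribution. For $(s_e,z)$ ever to be probed, none of these chains may carry an $s_e$-$z$-path of edges with $\Omega=0$. This has conditional probability $q^{r-\lceil\eta r\rceil}$, which is at most $\theta^{(1-3\eta)r}$ for large $\ell$. Summing over $e$ gives $\opt\le L^{4\eta-1}$.

\paragraph{The gap.}
We have $\max\{m^{1-\eps},T^{1/\eps}\}\le L^{1-7\eta}$. An algorithm with this ratio has expected reward at least $L^{5\eta-1}$ in the satisfiable case and at most $L^{4\eta-1}$ otherwise. Rewards lie in $[0,T]$, so $L^{O(1)}$ simulated runs distinguish the cases with high probability. This decides 3SAT in randomized time $2^{O(\ell^\delta)}$ for every $\delta>0$.
\end{proof}

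\paragraph{NP-hardness.}
If some edges cannot be deleted, we can force every profitable solution to spend almost its entire budget on a truth assignment.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\eta=\eps/5$, take $\kappa$ from Lemma~\ref{lem:amp}, and use the verifier of Proposition~\ref{prop:known}\,ii). Let $U$ be the set of literals over the proof bits $x_1,\dots,x_N$. The accepting views of each random string form a bundle. Lemma~\ref{lem:amp} yields $K$ and $(U,F)$. If $\varphi$ is satisfiable, some assignment, viewed as a set of literals, contains $K$ hyperedges. Otherwise every assignment contains at most $K^{2\eta}$.

For each $i\in[N]$ take three sets $X_i,Y_i,Z_i$ of $B$ \emph{middle} vertices each, with the \emph{inner} edges $X_i\times Y_i$, $Y_i\times Z_i$ and $X_i\times Z_i$. For each $e\in F$ take a source $s_e$ and a sink $z_e$. Add all edges from sources to middle vertices, from middle vertices to sinks, and from sources to sinks. This is a transitive DAG. The edges $(s_e,z_e)$ have weight $1$, and all others have weight $0$. The following edges are \emph{locked}:
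\begin{itemize}[nosep]
\item those from $s_e$ to $X_i$ and from $Z_i$ to $z_e$, for all $e$ and $i$;
\item those from $s_e$ to $Y_i$ if $x_i\in e$, and those from $Y_i$ to $z_e$ if $\neg x_i\in e$.
\end{itemize}
Inner edges cost $\lambda$, other unlocked edges cost $1$, and all unlocked edges have success probability $1$. Put
\[
T=2NB^2\lambda+K(3NB+1).
\]
For (1), let $B=5NK$ and $\lambda=1$, and give locked edges cost $1$ and probability $0$. For (2), let $B=1$ and $\lambda=5NK$, and give them cost $T+1$ and probability $1$. In both cases locked edges cannot be deleted, and $T<(2N+1)B^2\lambda$.

Suppose an assignment contains $K$ hyperedges. For each such $e$, let $A_e$ consist of $s_e$, all sets $X_i$, and the sets $Y_i$ with $x_i$ true. Let $R_e$ consist of the edges from $A_e$ to $z_e$ and to the middle vertices outside $A_e$. No edge of $R_e$ is locked. Paths have only middle vertices in their interior, so $R_e$ is obtainable by \eqref{eq:obt}. All these sets have the same $2NB^2$ inner edges, and each has $3NB+1$ further edges. Their union costs at most $T$, so $\opt\ge K$.

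Conversely, suppose some $(s_e,z_e)$ is deleted. By \eqref{eq:obt}, every edge of $X_i\times Z_i$ is deleted. Also, for every $y\in Y_i$, either all edges from $X_i$ to $y$ or all edges from $y$ to $Z_i$ are deleted. This costs at least $2B^2\lambda$ for each $i$. If both $x_i$ and $\neg x_i$ occur among the rewarded hyperedges, then all $3B^2$ inner edges for $i$ are deleted, which exceeds the budget. So all rewarded hyperedges lie in one assignment, and $\opt\le K^{2\eta}$ if $\varphi$ is unsatisfiable.

Finally, $n=O(K^{1+2\eta})$, and in case (2) also $T=O(K^{1+2\eta})$. Since $(1+2\eta)(1-\eps)<1-2\eta$, both claims follow.
\end{proof}

\section{The approximation algorithm}

Let $\tau_e=p_e=1$ for all $e$. For $e=(u,v)$, let $I_e$ be the set of vertices $x$ with $(u,x),(x,v)\in E$, and let $S_e=\{(u,x):x\in I_e\cup\{v\}\}$. By transitivity, every path from $u$ to $I_e\cup\{v\}$ starts with an edge of $S_e$. So $S_e$ is obtainable. The following lemma bounds what we lose by paying for each $S_e$ separately.

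\begin{lemma}\label{lem:triangles}
If $R$ is obtainable, then $|S_e|\le|R|$ for all $e\in R$, and $\sum_{e\in R}|S_e|\le(1+\sqrt{2m})|R|$.
\end{lemma}

\begin{proof}
For $e=(u,v)\in R$ and $x\in I_e$, at least one of $(u,x)$ and $(x,v)$ is in $R$, by \eqref{eq:obt}. This proves the first claim. It also shows that the triangle $\{u,x,v\}$ has two edges of $R$ meeting at a vertex. Different pairs $(e,x)$ give different triangles.

Let $d_a$ be the number of edges of $R$ at a vertex $a$. A triangle with two such edges is determined by these two edges, and also by its third edge. So there are at most $\min\{d_a^2/2,m\}\le d_a\sqrt{m/2}$ of them. Summing over $a$ gives $\sum_{e\in R}|I_e|\le|R|\sqrt{2m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Form a knapsack instance of capacity $T$ with an item of size $|S_e|$ and profit $w_e$ for each edge with $|S_e|\le T$. Sort the items by decreasing profit per size. Select the longest prefix that fits or the most profitable single item, whichever is better. Delete the union of the selected sets $S_e$, which is obtainable and has at most $T$ edges.

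The selected profit is at least half the optimum of the fractional knapsack relaxation. Let $R$ be an optimal DVP solution. By Lemma~\ref{lem:triangles}, all its edges are items, and taking a $1/(1+\sqrt{2m})$ fraction of each is feasible in the relaxation. This gives the ratio $2+2\sqrt{2m}$. Since $|R|\le T$, the most profitable single item gives the ratio $T$.
\end{proof}

\section{The quasi-random PCP}\label{sec:pcp}

We prove Lemma~\ref{lem:pcp}. All vector spaces are over $\FF_2$, and the notation is independent of the DVP instances above. The starting point is the following gap.

\begin{proposition}[{\cite[Theorem~3.1]{GRT}}]\label{prop:rank}
For every fixed $\rho$, a polynomial-time algorithm maps a 3CNF formula $\varphi$ to a linear space $\calw\subseteq\FF_2^{N\times N}$. If $\varphi$ is satisfiable, $\calw$ contains a matrix of rank $1$. Otherwise every nonzero matrix in $\calw$ has rank greater than $\rho$.
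\end{proposition}

Apply this with $\rho=16C(C+1)$. Fix an integer $b$ with $N^{2/b}=O(\ell^\delta)$ and put $d=6b$. Choose a prime $s$ with $4C(d+2)\le s\le8C(d+2)$, and set
\[
D=s^2,\qquad t=(d+2)s,\qquad g=3^{2t}.
\]
Then $D/(8C)\le t\le D/(4C)$. Hence $g\le2^{D/C}$ and $t\rho/2\ge(C+1)D$.

The last constant to be chosen is a large integer $c$. Put $k=(D+1)c$, $\nu=\max\{\lceil N^{1/b}\rceil,k+c\}$ and $\VV=\FF_2^\nu$. Throughout, $o(1)$ tends to $0$ as $c\to\infty$ with the earlier constants fixed, uniformly in $\nu$, $\varphi$ and the functions under consideration. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:zero} A nonzero $r$-linear map is nonzero at a uniform tuple with probability at least $2^{-r}$. So for bounded $r$, it vanishes on a uniform subspace of any given dimension $\ge c$ with probability at most $(1-2^{-r})^{\lfloor c/r\rfloor}=o(1)$.
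\item\label{f:exp} For $i\le j$, the averaging operator of the inclusion graph between $i$-dimensional and $j$-dimensional subspaces has second singular value at most $2^{-(j-i)/2}$; see~\cite{Del}.
\item\label{f:blr} Let $r$ be bounded. Suppose a map from $\VV^r$ to a vector space is additive in each argument for a $1-o(1)$ fraction of the choices of the $r+1$ vectors involved. Then it agrees with an $r$-linear map on a $1-o(1)$ fraction of $\VV^r$.
\end{enumerate}
Fact~\ref{f:blr} follows by applying the linearity test of \cite{BLR} to one argument at a time. Once the map is linear in its first $i$ arguments, regard it as a function of the next argument with values in the $i$-linear maps. By \ref{f:zero}, this increases the failure probability by a factor of at most $2^i$.

\paragraph{Labels.}
We first make membership in $\calw$ visible on small subspaces. After padding with zeros, we view matrices as bilinear forms on $\VV^{\otimes b}$, that is, as $2b$-linear forms on $\VV$. For $I\in[\nu]^{j}$, let $\mathbf e_I$ be the corresponding tuple of unit vectors. A square parity-check matrix of $\calw$ gives a $4b$-linear form $H$ such that
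\[
W\in\calw\iff\sum_{I\in[\nu]^{2b}}H(v,\mathbf e_I)\,W(\mathbf e_I)=0\quad\text{for all }v\in\VV^{2b}.
\]

For a subspace $Y\subseteq\VV$, let $\calt(Y)$ be the space of tuples $P=(W,Q_1,\dots,Q_{2b})$, where $W$ is a $2b$-linear form on $Y$ and $Q_i$ is a $(2b+2i-2)$-linear map from $Y$ to $\FF_2^{\nu\times\nu}$. All arities are at most $d$. The \emph{rank} of $P$ is the rank of $W$ as a bilinear form on $Y^{\otimes b}$. We call $P$ a \emph{label} if, for all $v,x,x'\in Y^{2b}$,
\begin{equation}\label{eq:label}
\tr Q_1(v)=0,\qquad
x_i^\top Q_i(v,x_{<i},x'_{<i})\,x_i'=
\begin{cases}
\tr Q_{i+1}(v,x_{\le i},x'_{\le i})&\text{if }i<2b,\\
H(v,x)\,W(x')&\text{if }i=2b.
\end{cases}
\end{equation}
Labels form a subspace of $\calt(Y)$, and restrictions of labels are labels.

For $Y=\VV$, the second family of identities determines $Q_{2b},\dots,Q_1$ from $W$. By downward induction,
\[
\tr Q_i(v,x_{<i},x'_{<i})=\sum_{I\in[\nu]^{2b-i+1}}H(v,x_{<i},\mathbf e_I)\,W(x'_{<i},\mathbf e_I).
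\]
So $P\mapsto W$ is an isomorphism from the labels on $\VV$ onto $\calw$.

The rank condition is also a multilinear identity. Namely, $P$ has rank at most $\rho$ if and only if
\begin{equation}\label{eq:det}
\det\big(W(x^{(i)},x'^{(j)})\big)_{i,j\in[\rho+1]}=0\quad\text{for all }x^{(i)},x'^{(j)}\in Y^b.
\end{equation}
By \ref{f:zero}, rank greater than $\rho$ thus survives restriction to a uniform $c$-dimensional subspace with probability $1-o(1)$.

From now on, $A$ and $Y$ denote subspaces of dimensions $c$ and $k$, and expectations over them are uniform.

\begin{lemma}\label{lem:agree}
Let $\varphi$ be unsatisfiable. For every $Y$, let $\mu_Y$ be a measure of total mass at most $1$ on the nonzero labels on $Y$ of rank at most $\rho$. For a label $\sigma$ on $A\subseteq Y$, let $\mu_Y(\sigma)$ be the mass of the labels that restrict to $\sigma$. Put $\alpha(A,\sigma)=\EE_{Y\supseteq A}\,\mu_Y(\sigma)$. Then $\EE_A\sum_\sigma\alpha(A,\sigma)^2=o(1)$.
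\end{lemma}

\begin{proof}
Suppose the expectation is at least a constant $\gamma>0$ for arbitrarily large $c$. We construct a nonzero label on $\VV$ of rank at most $\rho$, which contradicts Proposition~\ref{prop:rank}.

\emph{Choosing $A$ and $\sigma$.} Draw $A$, then $Y\supseteq A$, then $P\sim\mu_Y$. With the missing mass, $P$ is undefined and all events involving it fail. For $r\le d$, draw $x\in Y^r$ uniformly, and let $(Y',P')$ be an independent copy of $(Y,P)$ conditioned on $(A,x)$. Put $B=A+\operatorname{span}(x)$. Given $(A,x)$, the spaces $Y,Y'$ are uniform among those containing $B$. So given $B$, the space $A$ is uniform in $B$ and independent of $P,P'$. By \ref{f:zero}, the event
\[
P|_A=P'|_A\quad\text{and}\quad P|_B\ne P'|_B
\]
has probability $o(1)$. Let $\beta(A,\sigma)$ be the probability, given $A$, that this event occurs with $P|_A=\sigma$, summed over $r\le d$. Then $\EE_A\sum_\sigma\beta(A,\sigma)=o(1)$.

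Since $\sum_\sigma\alpha(A,\sigma)\le1$, the expected number of $\sigma$ with $\alpha(A,\sigma)\ge\gamma/2$ is at least $\gamma/2$. We can therefore fix $(A,\sigma)$ with $\alpha(A,\sigma)\ge\gamma/2$ and $\beta(A,\sigma)=o(1)$. Let $\cale$ be the event $P|_A=\sigma$.

\emph{Sampling.} For bounded $j$, a uniform tuple in $Y^j$, conditioned on $\cale$, is within total variation distance $o(1)$ of uniform on $\VV^j$. To see this, drop the conditioning and draw $2j$ vectors from $Y$. They are linearly independent modulo $A$ with probability $1-o(1)$, and by symmetry they are then uniform among such tuples. So their law is $o(1)$-close to uniform on $\VV^{2j}$. It follows that the density in $Y^j$ of any subset of $\VV^j$ has mean square deviation $o(1)$ from its density in $\VV^j$. This remains true given $\cale$, because $\pr(\cale)\ge\gamma/2$.

\emph{Decoding.} Consider one component $\Pi$ of $P$, of arity $r$. Let $\Pi_0(x)$ be the most likely value of $\Pi(x)$ given $x$ and $\cale$, chosen arbitrarily where this is undefined. Let $q(x)=\pr(\cale\mid x)$, and let $\zeta(x)$ be the probability that two independent samples of $\Pi(x)$, given $x$ and $\cale$, differ. The most likely value has probability at least $1-\zeta(x)$, and $\EE[q^2\zeta]\le\beta(A,\sigma)$. Hence
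\[
\pr\big(\cale\text{ and }\Pi(x)\ne\Pi_0(x)\big)\le\EE[q\zeta]\le\sqrt{\beta(A,\sigma)}=o(1).
\]
As $\Pi$ is multilinear, $\Pi_0$ passes each additivity test on uniform vectors of $Y$ with probability $1-o(1)$ given $\cale$. By the sampling step, it also does so on uniform vectors of $\VV$. By \ref{f:blr}, it is $o(1)$-close to a multilinear map on $\VV$. Doing this for every component gives $P^*\in\calt(\VV)$. By the sampling step again, given $\cale$, each component of $P^*$ agrees with that of $P$ at a uniform tuple from $Y$ with probability $1-o(1)$.

Each identity in \eqref{eq:label} and \eqref{eq:det} holds for $P$ and involves boundedly many evaluations, each at a tuple of distinct variables. So it holds for $P^*$ on a $1-o(1)$ fraction of the inputs from $\VV$. It asserts that a multilinear form of bounded arity vanishes, so by \ref{f:zero} it holds everywhere. Finally, $P$ always has a component that is nonzero on at least a $2^{-d}$ fraction of its inputs. Hence $P^*\ne0$.
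\end{proof}

\paragraph{The bundles.}
Let $U$ be the set of pairs $(Y,z)$, where $z$ is a linear functional on $\calt(Y)$. Index the $D$ positions of a tuple by the affine plane $\FF_s^2$. Fix $d+2$ parallel classes of lines, which contain $t$ lines in total. Only these lines are used below. A random tuple $\big((Y_i,z_i)\big)_i$ is drawn in three steps.
\begin{enumerate}
\item Draw a uniform pair $A\subseteq X$ of subspaces of dimensions $c$ and $k+c$. Draw the $Y_i$ independently and uniformly subject to $A\subseteq Y_i\subseteq X$. For a line $\lambda$ in one of the first $d+1$ classes put $Z_\lambda=\bigcap_{i\in\lambda}Y_i$. For a line in the last class put $Z_\lambda=A$.
\item Independently draw a uniform linear functional $y_\lambda$ on $\calt(Z_\lambda)$ for each line, and uniform tensors $a_1,\dots,a_t\in A^{\otimes b}$. Call a label on $Y_i$ \emph{silent} if its form satisfies $W(a_j,\cdot)=0$ for all $j$. Silent labels form a subspace of $\calt(Y_i)$.
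\item Independently for each $i$, draw $\xi_i$ uniformly among the linear functionals on $\calt(Y_i)$ that vanish on all silent labels. Put
\[
z_i(P)=\xi_i(P)+\sum_{\lambda\ni i}y_\lambda(P|_{Z_\lambda}).
\]
\end{enumerate}
To draw a bundle, perform step~1 once. For each of the $2t$ objects in step~2, draw two independent samples $\omega,\omega'$ and offer the three options $\omega$, $\omega'$ and $\omega+\omega'$. For each of the $g=3^{2t}$ combinations of options, perform step~3. Every tuple of a random bundle then has the distribution above.

Since $\dim\calt(Y)=O(\nu^2)=O(\ell^\delta)$, steps~2 and~3 can be run with a fixed number $O(\ell^\delta)$ of random bits. We list one bundle for each outcome of step~1 and each string of these bits. This takes time $2^{O(\ell^\delta)}$, as does listing $U$.

\begin{proof}[Proof of Lemma~\ref{lem:pcp}]
We show that both properties hold once $c$ is large enough.

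\paragraph{Proof of i).}
Let $P^*$ be the label on $\VV$ of a rank-one form $w\otimes w'\in\calw$, and let
\[
S=\{(Y,z):z(P^*|_Y)=0\}.
\]
By \ref{f:zero}, $S$ has density $1/2+o(1)\le2/3$. A linear functional over $\FF_2$ vanishes on at least one of $\omega$, $\omega'$ and $\omega+\omega'$. So every bundle has a combination of options with $y_\lambda(P^*|_{Z_\lambda})=0$ for all $\lambda$ and $w(a_j)=0$ for all $j$. For this combination each $P^*|_{Y_i}$ is silent, and the tuple lies in $S^D$.

\paragraph{Proof of ii).}
We first show that, with probability $1-o(1)$,
\begin{equation}\label{eq:inj}
\text{for each $i$, every $P\in\calt(Y_i)$ is determined by its restrictions to the first $d+1$ spaces $Z_\lambda$, $\lambda\ni i$.}
\end{equation}
Each $Y_i/A$ is cut out by $c$ random linear functionals on $X/A$, which has dimension $(D+1)c$. With probability $1-o(1)$ all $Dc$ functionals are linearly independent. In that case there is a decomposition $X=X_0\oplus\bigoplus_iK_i$ with $Y_i=X_0\oplus\bigoplus_{i'\ne i}K_{i'}$. By multilinearity, it suffices to know $P$ on tuples of at most $d$ vectors, each from a single summand. Such a tuple involves at most $d$ indices $i'\ne i$. The $d+1$ lines through $i$ are otherwise disjoint, so one of them, $\lambda$, avoids these indices. The whole tuple then lies in $Z_\lambda$, which proves \eqref{eq:inj}.

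Now put $\bar f_i(Y)=\EE_zf_i(Y,z)$. In $\EE\prod_if_i(Y_i,z_i)$, we replace each $f_i$ by $\bar f_i$, one position at a time. Consider the step for position $i$, and let $\eps_i$ be the change it causes. Write
\[
f_i(Y,z)-\bar f_i(Y)=\sum_{P\in\calt(Y)}\hat f_Y(P)(-1)^{z(P)}.
\]
Then $\hat f_Y(0)=0$ and $\sum_P\hat f_Y(P)^2\le1$.

Condition on step~1, on the $a_j$, and on all $y_\lambda$ with $i\notin\lambda$. Average over the $\xi_{i'}$ with $i'\ne i$. Every other position lies on at most one line through $i$. So the factors at the other positions multiply to $\prod_{\lambda\ni i}h_\lambda(y_\lambda)$ times a constant in $[0,1]$, where $h_\lambda$ collects the positions in $\lambda\setminus\{i\}$ and takes values in $[0,1]$. Let $h_*$ be the function belonging to the line of the last class. Its domain depends only on $A$, and all other lines through its positions avoid $i$. Hence $h_*$ is independent of $Y_i$ given $(A,X)$.

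Averaging over $\xi_i$ removes every $P$ that is not a silent label. The conditional change is therefore at most
\[
\Big|\sum_{P\text{ silent}}\hat f_{Y_i}(P)\prod_{\lambda\ni i}\hat h_\lambda(P|_{Z_\lambda})\Big|
\]
in absolute value, where $\hat h_\lambda$ denotes the Fourier coefficients of $h_\lambda$. If \eqref{eq:inj} holds, Parseval's identity shows that the product over the first $d+1$ lines has $\ell_2$-norm at most $1$ as a function of $P$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{eq:cs}
|\eps_i|\le\Big(\EE\sum_{P\text{ silent}}\hat f_{Y_i}(P)^2\,\hat h_*(P|_A)^2\Big)^{1/2}+o(1).
\end{equation}

We split the sum by rank. Given $Y_i$, the space $A$ is uniform in $Y_i$. A label of rank greater than $\rho$ keeps such a rank on $A$ with probability $1-o(1)$, and is then silent with probability at most $2^{-t\rho}$. Using $\hat h_*^2\le1$, these labels contribute at most $2^{-t\rho}+o(1)$ to the expectation in \eqref{eq:cs}.

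For nonzero labels of rank at most $\rho$, put $\mu_Y(P)=\hat f_Y(P)^2$. Let $\mu_{A,X}(\sigma)$ be the average of $\mu_Y(\sigma)$ over $A\subseteq Y\subseteq X$. By the conditional independence of $h_*$ and $Y_i$, these labels contribute at most
\[
\EE\sum_\sigma\hat h_*(\sigma)^2\mu_{A,X}(\sigma)
\le\Big(\EE_{A,X}\sum_\sigma\mu_{A,X}(\sigma)^2\Big)^{1/2}
\le\Big(\EE_A\sum_\sigma\alpha(A,\sigma)^2+2^{-c}\Big)^{1/2}=o(1).
\]
The first inequality uses $\sum_\sigma\hat h_*(\sigma)^2\le1$. The second is \ref{f:exp} in $\VV/A$, together with $\sum_\sigma\mu_Y(\sigma)^2\le1$. The last step is Lemma~\ref{lem:agree}. Thus $|\eps_i|\le2^{-t\rho/2}+o(1)$.

It remains to estimate $\EE\prod_i\bar f_i(Y_i)$. Given $(A,X)$, the factors are independent, with means $\EE_{A\subseteq Y\subseteq X}\bar f_i(Y)$. By \ref{f:exp}, each of these means is within $2^{-c/2}$ of $\EE_{Y\supseteq A}\bar f_i(Y)$ in $L^2$. The latter is within $2^{-(k-c)/2}$ of $\EE_Y\bar f_i(Y)=\EE_{u\in U}f_i(u)$ in $L^2$. Altogether,
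\[
\Big|\EE\prod_if_i(Y_i,z_i)-\prod_i\EE_{u\in U}f_i(u)\Big|\le D\,2^{-t\rho/2}+o(1)\le D\,2^{-(C+1)D}+o(1)\le2^{-CD}.\qedhere
\]
\end{proof}

\end{document}
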